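\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lm}{\mathfrak{L}}
\newcommand{\Rm}{\mathfrak{R}}
\newcommand{\Oy}{\mathcal{O}_y}
\newcommand{\PO}{\Psi_{\mathcal{O}}}
\newcommand{\dPO}{\dot\Psi_{\mathcal{O}}}
\newcommand{\tO}{\theta_{\mathcal{O}}}
\newcommand{\dtO}{\dot\theta_{\mathcal{O}}}

\title{\bf A Short Proof of the Observability Condition for Sensorless Synchronous Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the observability condition of Koteich, Maloum, Duc and Sandou for magnetically linear synchronous machines whose winding currents are all measured and whose voltages can be varied independently. Such a machine is locally weakly observable when its observability vector is nonzero and turns, in the rotor frame, at a speed other than the electrical rotor speed. The original derivation uses a determinant obtained by computer algebra and, for the wound-rotor machine, an approximation. The present proof needs neither: it only compares one vector, the derivative of the flux linkage with respect to the rotor position, with its own time derivative. The applied voltage itself separates neighboring states, except possibly for a wound-rotor machine at zero active flux. An example shows that this exception is needed.
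\end{abstract}

\section{Introduction}

A sensorless drive estimates the position and speed of its rotor from currents and voltages. Such estimates degrade at certain operating points, and the theory of local weak observability \cite{hermann77} is a standard means of locating them.

The synchronous machines (SMs) considered here are the wound-rotor (WRSM), permanent-magnet (PMSM) and reluctance (SyRM) machines. For the PMSM, an explicit observability determinant in the rotor frame is due to Vaclavek \textit{et al.} \cite{vaclavek13}. Koteich \textit{et al.} interpreted it through an \textit{observability vector} \cite{discussion}, and stated in \cite{koteich15} one condition for all three machines: the phase of this vector in the rotor frame should change at a rate other than the electrical rotor speed.

The derivation in \cite{koteich15} has three steps. A minor of the observability matrix is evaluated by symbolic software, it is rearranged into the derivative of an arctangent, and a remaining factor is replaced by $1$. The last step is exact for the PMSM and SyRM, but is an approximation for the WRSM. The later accounts \cite{koteich_ac}, \cite{koteich16} take the same route.

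In the present work, all three steps are avoided. Up to an invertible factor, the two relevant columns of the observability matrix are a vector $g$ and its time derivative $\dot g$. For nonzero $g$, the rank drops only if $\dot g$ is a multiple of $g$, which can be tested by inspection.

The outcome is a proof of the condition of \cite{koteich15}, without approximation, for the same magnetically linear model and wherever the observability vector is nonzero. The rank test succeeds with the applied voltage, except in one configuration of the WRSM, at zero active flux, where the arctangent formula of \cite{koteich15} is undefined. There, local weak observability is obtained with another voltage, provided the set of admissible voltages has nonempty interior.

Several ingredients come from earlier work. The reduction to two columns is that of \cite{koteich15}, where these columns appear in expanded form. The model is written with the active flux of Boldea \textit{et al.} \cite{boldea08}, and with complex currents, as for instance in \cite{basic08}. For machines without a field winding, $g$ is, up to a rotation, the auxiliary flux used in observer design \cite{hinkkanen18}. A closely related hand calculation, for the PMSM linearized about steady operation, is given by Jebai \textit{et al.} \cite{jebai12}. What is added here is the use of the pair $(g,\dot g)$ along arbitrary trajectories, and the use of the field-winding row of the observability matrix. That row is set aside in \cite{koteich15}; keeping it shortens the argument and makes it exact.

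Section II recalls the rank test and Section III gives the models. The proof is in Section IV. Section V recovers the determinant of \cite{koteich15} by hand and examines two operating modes.

\section{Observability theory}
\label{theory}

\subsection{Problem statement}
Consider a smooth system
\begin{equation}
\dot x=f(x,u),\qquad y=h(x),
\label{sigma}
\end{equation}
with $x\in\mathbb{R}^n$ and piecewise continuous inputs taking values in a set $U\subset\mathbb{R}^m$ with nonempty interior. A dot over a function of $x$ denotes its derivative along \eqref{sigma}, which is a function of $(x,u)$.

The system is \emph{locally weakly observable} at $x_0$ \cite{hermann77} if, for every sufficiently small open neighborhood $W$ of $x_0$ and every $x_1\in W\setminus\{x_0\}$, some input produces different outputs from $x_0$ and $x_1$ before either trajectory leaves $W$.

\subsection{Observability rank condition}
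The first-order observability matrix is
\begin{equation}
\Oy(x,u)=\frac{\partial}{\partial x}\begin{bmatrix}y\\ \dot y\end{bmatrix}.
\end{equation}
Suppose that it has rank $n$ at $(x_0,u_0)$ for some $u_0\in U$. By the inverse function theorem, applied to $n$ suitable components, the map $x\mapsto(y,\dot y)$ with $u=u_0$ is injective near $x_0$. Hence any continuous input starting at $u_0$ separates any two states near $x_0$ in arbitrarily short time. In particular, the system is locally weakly observable at $x_0$. This is the first-order case of the rank theorem of \cite{hermann77}.

\section{Synchronous machine model}

The models are those of \cite{koteich15}, with a linear lossless magnetic circuit, sinusoidally distributed windings and known constant parameters.

\subsection{Machine description}
Let $\theta$ and $\omega$ be the electrical position and speed of the rotor. Two-phase stator quantities are written as complex numbers, so that the Park transformation reads
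\begin{equation}
i_s=i_\alpha+ji_\beta=(i_d+ji_q)e^{j\theta}.
\label{park}
\end{equation}
Ranks and linear independence are always taken over $\mathbb{R}$.

Let $\I$, $\V$ and $\Phi(\I,\theta)$ collect the currents, voltages and flux linkages of all the windings, and let $\Rm$ be the resistance matrix. The voltage equation $\dot\Phi=\V-\Rm\I$ is
\begin{equation}
\Lm\,\dot\I+\omega g=\V-\Rm\I,
\qquad\text{where}\qquad
\Lm=\frac{\partial\Phi}{\partial\I},\quad g=\frac{\partial\Phi}{\partial\theta}.
\label{model}
\end{equation}
The state is $x=(\I,\omega,\theta)$, the input is $u=\V$ and the output is $y=\I$. The remaining state equations are $\dot\theta=\omega$ and Newton's law for $\dot\omega$, whose form plays no part in the proof.

\subsection{Model of the WRSM}
Here $\I=(i_s,i_f)$, $\V=(v_s,v_f)$ and $\Phi=(\psi_s,\psi_f)$, where the index $f$ refers to the field winding:
\begin{equation}
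\psi_s=(L_di_d+M_fi_f+jL_qi_q)e^{j\theta},\qquad \psi_f=L_fi_f+M_fi_d.
\label{flux}
\end{equation}
As in \cite{koteich15}, put
\begin{equation}
L_\delta=L_d-L_q,\qquad L_\Delta=L_\delta-\frac{M_f^2}{L_f},\qquad L_D=L_d-\frac{M_f^2}{L_f}.
\end{equation}
The mutual inductance $M_f$ is nonzero, and $L_q,L_f,L_D>0$, which says that $\Lm$ is positive definite. With the \textit{active flux} $\psi_a=L_\delta i_d+M_fi_f$ \cite{boldea08}, the stator flux becomes
\begin{equation}
\psi_s=L_qi_s+\psi_ae^{j\theta}.
\label{active}
\end{equation}

\subsection{Model of the other SMs}
The PMSM has no field winding, so $\I=i_s$, $\V=v_s$ and $\Phi=\psi_s$. Equation \eqref{active} holds with $\psi_a=L_\delta i_d+\psi_r$, where $\psi_r$ is the constant magnet flux. The SyRM is the case $\psi_r=0$. For both machines $L_d,L_q>0$, and one sets $L_\Delta=L_\delta$ and $L_D=L_d$.

Non-salient rotors ($L_\delta=0$) are allowed throughout.

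\section{Synchronous machine observability}

For every SM, the observability vector of \cite{koteich15} is
\begin{equation}
\PO=\psi_a+jL_\Delta i_q.
\end{equation}
Its phase $\tO$ is defined when $\PO\neq0$, and then $\dtO=\operatorname{Im}(\dPO/\PO)$. The condition under study is
\begin{equation}
\PO\neq0\qquad\text{and}\qquad\omega\neq\dtO.
\label{cond}
\end{equation}

\subsection{Observability matrix}
Since $y=\I$, the matrix $\Oy$ has full rank exactly when the columns $\partial\dot\I/\partial\omega$ and $\partial\dot\I/\partial\theta$ are independent. Differentiate \eqref{model} with respect to $\omega$ and $\theta$, at fixed $\I$ and $\V$. Because $\partial\Lm/\partial\theta=\partial g/\partial\I$, this gives
\begin{equation}
\Lm\frac{\partial\dot\I}{\partial\omega}=-g,\qquad
\Lm\frac{\partial\dot\I}{\partial\theta}
=-\frac{\partial g}{\partial\I}\dot\I-\frac{\partial g}{\partial\theta}\omega=-\dot g.
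\label{key}
\end{equation}
Thus \emph{$\Oy$ has full rank if and only if $g$ and $\dot g$ are independent}. When $g\neq0$, the rank drops if and only if $\dot g=\kappa g$ for some real $\kappa$.

By \eqref{park}, $\partial i_d/\partial\theta=i_q$ at fixed $\I$. Hence, by \eqref{active} and \eqref{flux}, the stator component of $g$ and, for the WRSM, its field component are
\begin{equation}
g_s=(L_\delta i_q+j\psi_a)e^{j\theta},\qquad g_f=M_fi_q.
\label{g}
\end{equation}

\subsection{WRSM observability conditions}
Assume \eqref{cond} at $(x_0,u_0)$. Then $\psi_a$ and $i_q$ are not both zero, so $g\neq0$. From \eqref{g},
\begin{equation}
\dot g_s=\Big[L_\delta\frac{di_q}{dt}-\omega\psi_a+j\big(\dot\psi_a+\omega L_\delta i_q\big)\Big]e^{j\theta},
\qquad \dot g_f=M_f\frac{di_q}{dt},
\label{gdot}
\end{equation}
so that $\dot g=\kappa g$ is equivalent to
\begin{equation}
\frac{di_q}{dt}=\kappa i_q,\qquad \omega\psi_a=0,\qquad \dot\psi_a+\omega L_\delta i_q=\kappa\psi_a.
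\label{three}
\end{equation}
Suppose that the rank drops. If $\omega=0$, then \eqref{three} gives $\dPO=\kappa\PO$, hence $\dtO=0=\omega$, contrary to \eqref{cond}. So $\omega\neq0$, and \eqref{three} forces
\begin{equation}
\psi_a=0\qquad\text{and}\qquad\dot\psi_a=-\omega L_\delta i_q.
\label{exc}
\end{equation}
In this remaining case, change the voltage. By \eqref{model}, $\dot\psi_a$ is a nonconstant affine function of $\V$ at $x_0$, since $\Lm$ is invertible and $\partial\psi_a/\partial\I\neq0$. As $U$ has nonempty interior, some $u_1\in U$ gives $\dot\psi_a\neq-\omega L_\delta i_q$. The last equation of \eqref{three} then fails for every $\kappa$, and $\Oy(x_0,u_1)$ has full rank. By Section~\ref{theory}, the following is proved.

\begin{theorem}
\label{th_wrsm}
If a WRSM satisfies \eqref{cond} at a state $x_0$ and a voltage $u_0\in U$, where $U$ has nonempty interior, then it is locally weakly observable at $x_0$. Moreover, $\Oy(x_0,u_0)$ has full rank unless \eqref{exc} holds; in particular, it has full rank if $\psi_a\neq0$.
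\end{theorem}

In \cite[Eq.~(29)]{koteich15} the condition is written as $\omega\neq\frac{d}{dt}\arctan(L_\Delta i_q/\psi_a)$. This form presupposes $\psi_a\neq0$, so it always gives full rank with the applied voltage.

\subsection{Other SMs observability conditions}
For the PMSM and SyRM, $L_\Delta=L_\delta$ and \eqref{g} reduces to
\begin{equation}
g=j\,\overline{\PO}\,e^{j\theta}.
\end{equation}
If $\PO=0$, then $g=0$ and the rank drops. Otherwise $g$ has phase $\pi/2+\theta-\tO$, so $\operatorname{Im}(\dot g/g)=\omega-\dtO$, and $\dot g$ is a real multiple of $g$ exactly when $\omega=\dtO$. This proves the second half of the result.

\begin{theorem}
For a PMSM or SyRM, $\Oy(x_0,u_0)$ has full rank if and only if \eqref{cond} holds at the state $x_0$ and the voltage $u_0\in U$. In that case the machine is locally weakly observable at $x_0$.
\end{theorem}

For these machines, the condition simply says that $g$ is turning as seen from the stator.

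\section{Illustrative calculations}

The proof is complete, and nothing in this section is needed for it.

\subsection{The stator determinant}
Let $\Delta_y$ be the determinant of the two stator rows of $S=\partial\dot\I/\partial(\omega,\theta)$. Rotating these rows by $-\theta$ does not change $\Delta_y$. Call the rotated rows $S_d,S_q$, and the field row $S_f$. By \eqref{flux}, \eqref{g} and \eqref{gdot}, equation \eqref{key} reads
\begin{align*}
L_dS_d+M_fS_f&=-\big(L_\delta i_q,\;L_\delta\tfrac{di_q}{dt}-\omega\psi_a\big),\\
L_qS_q&=-\big(\psi_a,\;\dot\psi_a+\omega L_\delta i_q\big),\\
M_fS_d+L_fS_f&=-\big(M_fi_q,\;M_f\tfrac{di_q}{dt}\big).
\end{align*}
Subtracting $M_f/L_f$ times the third line from the first gives
\[
L_DS_d=-\big(L_\Delta i_q,\;L_\Delta\tfrac{di_q}{dt}-\omega\psi_a\big).
\]
Without a field winding, $S_f$ and the third line are absent, and this is already the first line. Therefore, for every SM,
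\begin{equation}
L_DL_q\,\Delta_y=\omega\big(\psi_a^2+L_\Delta L_\delta i_q^2\big)
+L_\Delta\Big(\dot\psi_a\,i_q-\psi_a\frac{di_q}{dt}\Big),
\end{equation}
which is the formula found by software in \cite[Eqs.~(21)--(24)]{koteich15}.

For a WRSM with $\PO\neq0$, the right-hand side equals
\begin{equation}
|\PO|^2(\omega-\dtO)+\frac{M_f^2}{L_f}\,\omega L_\Delta i_q^2.
\end{equation}
The approximation in \cite{koteich15} amounts to dropping the last term. Because of that term, $\Delta_y$ can vanish while \eqref{cond} holds, so this minor alone does not give the rank statement of Theorem~\ref{th_wrsm}.

\subsection{High-frequency current injection}
Consider a WRSM at standstill with constant $i_d$ and constant $i_q\neq0$. Then $g\neq0$, and \eqref{three} reduces to $\kappa=0$ and $di_f/dt=0$. The rank is therefore full exactly when $di_f/dt\neq0$. This justifies, for $i_q\neq0$, the field-current injection proposed in \cite{koteich15}.

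\subsection{Zero active flux}
The exception \eqref{exc} cannot be removed if the input is prescribed. Take a non-salient WRSM without friction or load. For real constants $I\neq0$, $\omega_0\neq0$ and $|\varepsilon|<\pi/2$, let
\begin{equation}
i_s=jIe^{j\omega_0t},\qquad i_f=0,\qquad\omega=\omega_0,\qquad\theta=\omega_0t+\varepsilon.
\end{equation}
Here $\psi_a=0$, so the torque, which is proportional to $\psi_ai_q$, vanishes and Newton's law holds. Also $\psi_s=L_qi_s$, and $\psi_f=M_fI\sin\varepsilon$ is constant. Thus \eqref{model} holds with $v_s=(R_s+j\omega_0L_q)i_s$ and $v_f=0$, where $R_s$ is the stator resistance.

The vector $\PO=-j(M_f^2/L_f)I\cos\varepsilon$ is constant and nonzero, so \eqref{cond} holds at all times. Yet neither the voltages nor the currents depend on $\varepsilon$. This input does not reveal the position, although by Theorem~\ref{th_wrsm} another one does so locally.

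\section{Conclusions}
For magnetically linear SMs with measured winding currents, the first-order rank test asks whether $g=\partial\Phi/\partial\theta$ and $\dot g$ are independent. The observability vector condition follows from the phase of $g$ for the PMSM and SyRM, and from three scalar equations for the WRSM. No determinant or approximation is required. Under that condition, the applied voltage can fail to separate neighboring states only for a WRSM at zero active flux.

\begin{thebibliography}{10}

\bibitem{hermann77}
R.~Hermann and A.~J. Krener, ``Nonlinear controllability and observability,'' {\em IEEE Trans. Automatic Control}, vol.~22, pp.~728--740, 1977.

\bibitem{vaclavek13}
P.~Vaclavek, P.~Blaha, and I.~Herman, ``AC drive observability analysis,'' {\em IEEE Trans. Industrial Electronics}, vol.~60, pp.~3047--3059, 2013.

\bibitem{discussion}
M.~Koteich, A.~Maloum, G.~Duc, and G.~Sandou, ``Discussion on `AC drive observability analysis','' arXiv:1512.01462, 2015.

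\bibitem{koteich15}
M.~Koteich, A.~Maloum, G.~Duc, and G.~Sandou, ``Observability analysis of sensorless synchronous machine drives,'' in {\em European Control Conference}, 2015; arXiv:1512.03666.

\bibitem{koteich_ac}
M.~Koteich, A.~Maloum, G.~Duc, and G.~Sandou, ``Local weak observability conditions of sensorless AC drives,'' arXiv:1601.06129, 2016.

\bibitem{koteich16}
M.~Koteich, G.~Duc, A.~Maloum, and G.~Sandou, ``Observability of sensorless electric drives,'' arXiv:1602.04468, 2016.

\bibitem{boldea08}
I.~Boldea, M.~Paicu, and G.~Andreescu, ``Active flux concept for motion-sensorless unified AC drives,'' {\em IEEE Trans. Power Electronics}, vol.~23, pp.~2612--2618, 2008.

\bibitem{basic08}
D.~Basic, F.~Malrait, and P.~Rouchon, ``Euler-Lagrange models with complex currents of three-phase electrical machines and observability issues,'' arXiv:0806.0387, 2008.

\bibitem{hinkkanen18}
M.~Hinkkanen, S.~E. Saarakkala, H.~A.~A. Awan, E.~M\"ols\"a, and T.~Tuovinen, ``Observers for sensorless synchronous motor drives: Framework for design and analysis,'' {\em IEEE Trans. Industry Applications}, 2018, doi:10.1109/TIA.2018.2858753.

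\bibitem{jebai12}
A.~K. Jebai, F.~Malrait, P.~Martin, and P.~Rouchon, ``Signal injection and averaging for position estimation of permanent-magnet synchronous motors,'' arXiv:1203.5672, 2012.

\end{thebibliography}
\end{document}
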